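\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{proposition}{Proposition}[section]

\title{An Exact Domination Formulation of Protection Placement with Injections, Line Flows and PMUs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimum cost protection of power network measurements against false data injection. In [Sou 2018] the problem is modeled with graph connectivity constraints. A simpler domination model is proved correct there when no line flows are measured, and is shown to fail otherwise. Here the measurement systems for which domination is correct are characterized, and every system is reduced to such a system in quadratic time without changing the optimal cost. The general problem therefore has an exact domination formulation of linear size, whose only integer variables are the PMU decisions. Its linear relaxation is as strong as the one based on the convex hull of all observable measurement sets. The formulation also yields a single-exponential algorithm in terms of treewidth. On the other hand, unlike ordinary domination, the problem has no constant factor approximation on planar networks unless P $=$ NP.
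\end{abstract}

\begin{IEEEkeywords}
State estimation, false data injection, PMU placement, topological observability, domination, matroids.
\end{IEEEkeywords}

\section{Introduction}
A control center learns the state of a power network from meters that an adversary may corrupt. Coordinated corruptions, known as false data injection attacks \cite{LRN09}, pass the usual residual tests. They can be ruled out by protecting enough measurements to make the network observable from protected data alone \cite{DS10,Bobba10,KP11}. When phasor measurement units (PMUs) are among the candidates, finding the cheapest such protection is NP-hard \cite{Sou18}. The task is closely related to PMU placement, where integer programs that account for a given set of conventional measurements have long been used (e.g., \cite{XA04,Aminifar10,Azizi13} and the survey \cite{Netto22}).

The closest earlier work is that of Sou \cite{Sou18}. Starting from the spanning tree criterion of \cite{KCD80}, it models the general problem with Miller-Tucker-Zemlin (MTZ) connectivity constraints. Its Proposition~4.1 shows that, in a connected network with at least one protected PMU and \emph{no line flow measurements}, connectivity can be replaced by the domination constraints of \cite{Aminifar10}. In the experiments of \cite{Sou18} the domination model is much faster to solve. However, a counterexample there shows that its natural extension to line flows is incorrect.

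This paper removes the restriction on line flows. Proposition~\ref{prop:char} gives a necessary and sufficient condition for domination to be equivalent to observability, and it contains \cite[Prop.~4.1]{Sou18} as a special case. The main result, Proposition~\ref{prop:main}, states that after one greedy pass over the measurements, domination models \emph{every} instance exactly. For a network $(V,E)$ the resulting program has fewer than $2|V|$ constraints, apart from bounds. It needs none of the $2|E|+2|V|$ binary tree variables of the general model in \cite{Sou18}. Proposition~\ref{prop:lp} shows that even a complete polyhedral description of connectivity would not improve its linear relaxation. Finally, many benchmark networks are planar or have small width \cite{Sou15}. Proposition~\ref{prop:tw} gives an exact algorithm for small treewidth, and Proposition~\ref{prop:planar} strengthens NP-hardness to inapproximability within any constant on planar networks.

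The tools are classical. Observability was treated with matroids in \cite{QSM82}. The sparse sets used below are the independent sets of a hypergraphic matroid \cite{Lorea75,FKK03}, and the greedy pass is the matroid greedy algorithm \cite{Edmonds71}. To the best of our knowledge, their use to eliminate connectivity from the general placement problem is new.

{\bf Outline:} Section~\ref{sec:problem} states the problem and a test for independence of measurements. Section~\ref{sec:dom} derives the domination formulation and analyzes its relaxation. Section~\ref{sec:planar} treats small treewidth and planar networks. Section~\ref{sec:example} compares the formulations on an example.

\section{Problem statement} \label{sec:problem}
The network is a simple undirected graph $(V,E)$ of buses and lines. It need not be connected. The set consisting of bus $i$ and its neighbors is denoted $N[i]$. Let $A$ be a signed incidence matrix, $a_e$ the transpose of its column $e$, and $d_e$ the reciprocal reactance of line $e$. In the DC model each measurement is a row vector acting on the state $\theta \in \mathbb{R}^V$:
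\begin{itemize}
\item the flow on line $e$ has row $d_e a_e$;
\item the injection at bus $i$ has row $\sum_{e \in E} A_{ie} d_e a_e$;
\item the phasor at bus $i$ has the unit row $\varepsilon_i$.
\end{itemize}
Injections and flows are called \emph{conventional}. The available ones form the set $\mathcal{M} = \mathcal{M}^I \cup \mathcal{M}^L$, where $\mathcal{M}^I \subseteq V$ and $\mathcal{M}^L \subseteq E$. Protecting $m \in \mathcal{M}$ costs $c_m \ge 0$. PMUs are available at the buses in $\mathcal{M}^P \subseteq V$. Protecting the PMU at $k$ costs $c^P_k \ge 0$ and secures all phasors in $N[k]$. The PMU decisions form a vector $z \in \{0,1\}^V$, always taken to be zero outside $\mathcal{M}^P$. Write $P(z) = \bigcup_{k : z_k = 1} N[k]$.

For $S \subseteq \mathcal{M}$ and $P \subseteq V$, the \emph{rows of $(S,P)$} are the rows of $S$ together with $\varepsilon_i$, $i \in P$. Let $r(S,P)$ be their rank over the field of rational functions in the variables $d_e$. This is their rank for almost all numerical values of $d$, and no value of $d$ gives a larger rank. The pair $(S,P)$ is \emph{observable} if $r(S,P) = |V|$. The perfect protection problem of \cite{Sou18} is
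\begin{equation} \label{opt:pp}
\begin{array}{cl}
\underset{S \subseteq \mathcal{M},\; z}{\text{minimize}} & \sum\limits_{m \in S} c_m + \sum\limits_{k \in \mathcal{M}^P} c^P_k z_k \vspace{1mm} \\
\text{subject to} & (S,P(z)) \text{ is observable.}
\end{array}
\end{equation}
By \cite[Prop.~2.1]{Sou18}, the constraint holds exactly when each protected injection can select an incident line so that the selected lines, the protected lines and the edges $\{i,0\}$, $i \in P(z)$, connect $V \cup \{0\}$. Here $0$ is an added reference node.

Define the \emph{support} of a conventional measurement by $\sigma(i) = N[i]$ for an injection and $\sigma(\{i,j\}) = \{i,j\}$ for a flow. Put $\sigma(T) = \bigcup_{m \in T} \sigma(m)$. A set $T \subseteq \mathcal{M}$ is \emph{sparse} if
\begin{equation} \label{eqn:sparse}
|\sigma(T')| \ge |T'| + 1 \quad \text{for all nonempty } T' \subseteq T.
\end{equation}
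It is \emph{assignable into} $X \subseteq V$ if there is an injective map $h : T \to X$ with $h(m) \in \sigma(m)$ for all $m$. By Hall's theorem, this holds if and only if $|\sigma(T') \cap X| \ge |T'|$ for all $T' \subseteq T$.

The next statement is a counting form of the criterion in \cite{KCD80}. Its proof uses Rado's theorem \cite{Rado42} for graphs: a finite family of edge sets has distinct representatives forming a forest if and only if, for every $q$, the union of any $q$ members contains a forest with $q$ edges.

\begin{proposition} \label{prop:indep}
The rows of $(T,P)$ are linearly independent over the rational functions in $d$ if and only if $T$ is sparse and assignable into $V \setminus P$. In particular, the rows of $T$ are independent if and only if $T$ is sparse.
\end{proposition}
\begin{IEEEproof}
Suppose the rows are independent, and let $\emptyset \ne T' \subseteq T$. Each row of $T'$ vanishes outside $\sigma(T')$ and has entries summing to zero. Hence $|T'| \le |\sigma(T')| - 1$. These rows also remain independent when the columns in $P$ are deleted. Hence $|T'| \le |\sigma(T') \setminus P|$, which is Hall's condition.

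Conversely, let $T = I \cup L$ satisfy both conditions, where $I$ consists of injections and $L$ of flows. Associate with $i \in I$ the set of lines at $i$, with $e \in L$ the set $\{e\}$, and with $i \in P$ the set $\{\{i,0\}\}$. By sparsity these sets are nonempty, and each forms a connected graph. Take $T' \subseteq T$ and $P' \subseteq P$, and consider a component of the union of their edge sets. Let $T''$ consist of the members of $T'$ whose edge sets lie in this component. If the component does not contain $0$, its node set is $\sigma(T'')$, so its spanning trees have at least $|T''|$ edges by (\ref{eqn:sparse}). If it contains $0$, its spanning trees have
\[
|\sigma(T'') \cup P'| \ge |\sigma(T'') \setminus P| + |P'| \ge |T''| + |P'|
\]
edges. Summing over the components verifies Rado's condition. Thus there are distinct lines $g(i) \notin L$ with $i \in g(i)$, for $i \in I$, such that $g(I) \cup L \cup \{\{i,0\} : i \in P\}$ is a forest.

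The vectors $a_e$, $e \in g(I) \cup L$, and $\varepsilon_i$, $i \in P$, are the signed incidence vectors of this forest with coordinate $0$ deleted. They are therefore independent. Divide each flow row by its $d_e$, which does not affect independence. Then substitute $d_e = 1$ for $e \in g(I)$ and $d_e = 0$ otherwise. The injection rows become combinations of the $a_e$, $e \in g(I)$, with square coefficient matrix $(A_{ie})_{i \in I, e \in g(I)}$. The bipartite graph of its nonzero entries is a forest, so $g$ is its only perfect matching and the determinant is $\pm 1$. The rows are thus independent after the substitution, and hence before it.

The last assertion follows because a sparse set satisfies Hall's condition for $X = V$.
\end{IEEEproof}

\section{Domination formulation of the general perfect protection problem} \label{sec:dom}
Call $(S,P)$ \emph{dominating} if there is a map $h : S \to V$ with $h(m) \in \sigma(m)$ for all $m$ and $P \cup h(S) = V$. Without flows this is condition (b) of \cite[Prop.~4.1]{Sou18}. With flows it is the extension refuted in \cite[Fig.~1]{Sou18}. More generally, let
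\[
\nu(S,P) = |P| + \max \{ |T| : T \subseteq S \text{ assignable into } V \setminus P \}
\]
be the largest number of buses that can be dominated. The pair is dominating exactly when $\nu(S,P) = |V|$.

\begin{proposition} \label{prop:char}
Always $r(S,P) \le \nu(S,P)$, with equality if $S$ is sparse. Moreover, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $r(S,P) = \nu(S,P)$ for all $S \subseteq \mathcal{M}$ and all $P \ne \emptyset$;
\item every dominating pair $(S,P)$ with $S \subseteq \mathcal{M}$ and $P \ne \emptyset$ is observable;
\item every nonempty $T \subseteq \mathcal{M}$ with $\sigma(T) \ne V$ satisfies $|\sigma(T)| \ge |T| + 1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The rows $\varepsilon_i$, $i \in P$, are independent and can be extended to a basis of the rows of $(S,P)$. By Proposition~\ref{prop:indep}, $r(S,P) - |P|$ is therefore the largest size of a \emph{sparse} subset of $S$ that is assignable into $V \setminus P$. This proves the first sentence.

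Suppose (c) holds and $P \ne \emptyset$. A set $T$ assignable into $V \setminus P$ has at most $|V| - 1$ elements. A nonempty $T' \subseteq T$ thus satisfies the inequality in (\ref{eqn:sparse}) if $\sigma(T') = V$, and it does so by (c) otherwise. Hence $T$ is sparse, and (a) follows. Clearly (a) implies (b).

Suppose (c) fails, and let $T$ be an inclusion-minimal violating set. Every nonempty proper subset $T'$ has $\sigma(T') \ne V$, so $|\sigma(T')| \ge |T'| + 1$. Removing one element from $T$ shows that $|\sigma(T)| \ge |T|$; for $|T| = 1$ this is immediate. Hence $|\sigma(T)| = |T|$, and by Hall's theorem $T$ can be assigned onto $\sigma(T)$. With $P = V \setminus \sigma(T) \ne \emptyset$, the pair $(T,P)$ is dominating. It has exactly $|V|$ rows, and they are dependent because $T$ is not sparse. So (b) fails.
\end{IEEEproof}

If the network is connected and $\mathcal{M}^L = \emptyset$, then (c) holds, because every nonempty proper subset of $V$ has a neighbor outside itself. This recovers \cite[Prop.~4.1]{Sou18}. With flows, (c) often fails. Examples are a cycle of measured lines that misses some bus, or the injection at a leaf together with the flow on its line in a network with at least three buses.

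The key observation is that all such obstructions can be removed \emph{before the PMUs are chosen}. Sort $\mathcal{M}$ by nondecreasing cost, with ties broken arbitrarily. Start from $B = \emptyset$, scan $\mathcal{M}$ in this order, and add $m$ to $B$ whenever $B \cup \{m\}$ is sparse. From now on $B$ denotes the final set.

\begin{proposition} \label{prop:prune}
The set $B$ has at most $|V| - 1$ elements and can be computed in $O((|V| + |E|)^2)$ operations. For every $S \subseteq \mathcal{M}$ and every $P \subseteq V$ there is $S' \subseteq B$ with
\[
r(S',P) = r(S,P), \qquad \sum_{m \in S'} c_m \le \sum_{m \in S} c_m .
\]
\end{proposition}
\begin{IEEEproof}
The size bound follows from (\ref{eqn:sparse}). Let $B_m$ be the sparse set held just before $m$ is scanned. Then $B_m \cup \{m\}$ is sparse if and only if $|\sigma(T \cup \{m\})| \ge |T| + 2$ for all $T \subseteq B_m$. By Hall's theorem, this says that $B_m$ together with two copies of $m$ is assignable into $V$. Given an assignment of $B_m$, two augmenting path searches decide this and update the assignment. Each takes $O(|V| + |E|)$ operations, and $|\mathcal{M}| \le |V| + |E|$.

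For the last claim, delete members of $S$ without lowering the rank until the rows of $(S,P)$ are independent. The cost does not increase. Suppose some $m \in S$ is not in $B$. Since $m$ was rejected, Proposition~\ref{prop:indep} shows that its row is a combination of the rows of $B_m$. Its row is not in the span of the rows of $(S \setminus \{m\}, P)$. Hence the row of some $m' \in B_m$ is not in that span either. Replace $m$ by $m'$. This preserves independence and rank, and $c_{m'} \le c_m$. It also decreases $|S \setminus B|$, so repeating the step yields $S'$.
\end{IEEEproof}

For $m \in B$ let $x_m$ indicate that $m$ is protected, and for $i \in \sigma(m)$ let $w_{im}$ indicate that $m$ dominates bus $i$. Consider the constraints
\begin{subequations} \label{eqn:dom}
\begin{align}
& \sum_{k \in N[i]} z_k + \sum_{m \in B :\, i \in \sigma(m)} w_{im} \ge 1, && i \in V, \label{eqn:cover} \\
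& \sum_{i \in \sigma(m)} w_{im} \le x_m, && m \in B, \label{eqn:cap} \\
& 0 \le x \le 1, \quad w \ge 0,
\end{align}
\end{subequations}
and the mixed integer linear program
\begin{equation} \label{opt:dom}
\begin{array}{cl}
\underset{x,w,z}{\text{minimize}} & \sum\limits_{m \in B} c_m x_m + \sum\limits_{k \in \mathcal{M}^P} c^P_k z_k \vspace{1mm} \\
\text{subject to} & (\ref{eqn:dom}), \quad z_k \in \{0,1\}, \; k \in \mathcal{M}^P .
\end{array}
\end{equation}
It has at most $2|V| - 1$ constraints apart from bounds, and $O(|V| + |E|)$ variables and nonzero coefficients.

\begin{proposition}[Main result] \label{prop:main}
For every network, all sets $\mathcal{M}^I$, $\mathcal{M}^L$, $\mathcal{M}^P$ and all nonnegative costs, problems (\ref{opt:pp}) and (\ref{opt:dom}) are equivalent. Specifically, a binary $z$ extends to a feasible point of one if and only if it extends to a feasible point of the other, and the least costs of the two extensions agree. In (\ref{opt:dom}) the least cost is attained with binary $x$ and $w$, and then $S = \{m : x_m = 1\}$ is a least cost extension in (\ref{opt:pp}).
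\end{proposition}
\begin{IEEEproof}
Fix a binary $z$. The coefficients of $w$ in (\ref{eqn:cover}) and (\ref{eqn:cap}) form the incidence matrix of a bipartite graph, and each $x_m$ contributes a signed unit column. The matrix is thus totally unimodular, and (\ref{eqn:dom}) defines a polytope with binary vertices \cite{Schrijver86}. The indicator vector of $S \subseteq B$ extends to a binary point of this polytope exactly when $(S,P(z))$ is dominating. Since $S$ is sparse, Proposition~\ref{prop:char} shows that this happens exactly when $(S,P(z))$ is observable. By Proposition~\ref{prop:prune}, the restriction $S \subseteq B$ changes neither feasibility nor the least cost.
\end{IEEEproof}

One might expect a weaker linear relaxation in return for dropping connectivity. This does not happen. Let $Q \subseteq [0,1]^{\mathcal{M}} \times [0,1]^V$ be the convex hull of the indicator vectors $(x,p)$ of all observable pairs $(S,P)$, with $S$ ranging over subsets of the whole of $\mathcal{M}$. For fractional $z \in [0,1]^V$ put
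\begin{equation} \label{eqn:phi}
\varphi(z) = \min \Big\{ c^T x : (x,p) \in Q, \;\; p_i \le \sum_{k \in N[i]} z_k \;\; \forall i \Big\},
\end{equation}
where an empty minimum is $+\infty$.

\begin{proposition} \label{prop:lp}
For every $z \in [0,1]^V$, the minimum of $\sum_{m \in B} c_m x_m$ subject to (\ref{eqn:dom}) equals $\varphi(z)$.
\end{proposition}
\begin{IEEEproof}
Let $R$ be the polytope in $(x,p,w)$ obtained from (\ref{eqn:dom}) by replacing $\sum_{k \in N[i]} z_k$ with a variable $p_i \in [0,1]$. Only unit columns are added to the matrix, so $R$ has binary vertices. By Proposition~\ref{prop:char}, its projection onto $(x,p)$ is the convex hull of the observable pairs with $S \subseteq B$.

If $(x,w)$ satisfies (\ref{eqn:dom}), set $p_i = \min\{1, \sum_{k \in N[i]} z_k\}$. Then $(x,p,w) \in R$. So $(x,p)$, with $x$ extended by zeros, is feasible in (\ref{eqn:phi}).

Conversely, write a feasible point $(x,p)$ of (\ref{eqn:phi}) as a convex combination of observable pairs $(S,P)$. Replace each $S$ by the set $S'$ of Proposition~\ref{prop:prune}. This gives a point $(x',p)$ in the projection of $R$, with the same $p$ and no larger cost. Any corresponding $(x',w)$ satisfies (\ref{eqn:dom}).
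\end{IEEEproof}

Consider any formulation that describes the observable pairs by linear constraints, possibly with auxiliary variables, and couples $p$ to $z$ as in (\ref{eqn:phi}). Subtour elimination and multicommodity flow models are of this kind. The relaxation of such a description contains $Q$ in its projection, so its bound cannot exceed that of (\ref{opt:dom}). Since Proposition~\ref{prop:lp} holds for each $z$, this remains true if the same inequalities in $z$ are added to both models.

Two extensions follow from the same proofs. First, one may ask only that $r(S,P(z)) \ge |V| - \delta$ for an integer $\delta \ge 0$. Add a variable $s_i \ge 0$ to the left side of (\ref{eqn:cover}) and impose $\sum_i s_i \le \delta$. This adds one node to the bipartite graph, so total unimodularity is retained. Propositions~\ref{prop:char} and \ref{prop:prune} hold for all ranks, so the program is exact. If $\delta$ is the generic nullity of the full measurement matrix, the requirement is that every unprotected row lie in the span of the protected rows. This is the generic form of the original protection condition \cite[eq.~(2)]{Sou18}, which is replaced there by a sufficient condition.

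Second, suppose the conventional measurements are free, and observability must survive each contingency in a given list of line, meter and PMU losses. Compute $B$ for each post-contingency system and use a separate copy of (\ref{eqn:dom}) for each, sharing only $z$. Proposition~\ref{prop:main} applies to every copy, even if the network splits into islands, so the combined model is exact.

\section{Small treewidth and planar specializations} \label{sec:planar}
All constraints of (\ref{opt:dom}) are local. Dynamic programming, applied in \cite{Sou15} to ordinary domination in power networks, therefore extends to the full problem.

\begin{proposition} \label{prop:tw}
Given $B$ and a tree decomposition of $(V,E)$ with width $\tau \ge 1$ and $O(|V|)$ bags, problem (\ref{opt:pp}) can be solved in $10^{\tau} \tau^{O(1)} |V|$ operations, up to a constant factor.
\end{proposition}
\begin{IEEEproof}
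By Proposition~\ref{prop:main}, it suffices to choose PMUs and give each bus $i$ one provider. A provider is a chosen PMU in $N[i]$ or a measurement $m \in B$ with $i \in \sigma(m)$, and each $m$ serves at most one bus. If the PMU at $i$ is chosen, we may assume that it serves $i$ and that the injection at $i$ is unused.

Convert the decomposition to a nice one \cite[Ch.~7]{Cygan15}. Its root and leaves have empty bags. Every other node introduces a bus, introduces a line (each line once), forgets a bus, or joins two children with equal bags. A bus in a bag has state $*$ if its PMU is chosen. Otherwise its state is a pair of bits, recording whether it has been served and whether its injection has been used. For each vector of states, store the least cost of choices in the subtree that produce these states and serve all forgotten buses.

A new bus has state $(0,0)$, or possibly $*$ if it is in $\mathcal{M}^P$. When a line is introduced, each unserved end may be served by the PMU chosen at the other end, by the unused injection at the other end, or by the flow on the line. Only members of $B$ may be used, their costs are charged, and the flow serves at most one end. When a bus in state $*$ is forgotten, its PMU is charged. Any other forgotten bus must already be served, or be served now by its own unused injection in $B$, which is charged. At a join, a bus has state $*$ in both children, or its two pairs are added and neither sum may exceed one. This gives $1 + 3^2 = 10$ combinations per bus.

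These transitions generate exactly the admissible choices of providers, so the root holds the optimum. Each node examines $O(10^{\tau})$ combinations, and there are $O(\tau |V|)$ nodes.
\end{IEEEproof}

For planar networks a decomposition of width $O(\sqrt{|V|})$ can be found in polynomial time \cite{Cygan15}, which gives an exact algorithm with running time $2^{O(\sqrt{|V|})}$.

Next consider approximation, and let $\Delta$ be the maximum degree. Rank is a monotone submodular function of the protected devices, so Wolsey's greedy algorithm \cite{Wolsey82} has ratio $1 + \ln(\Delta + 1)$ on every network. Ordinary domination can be approximated arbitrarily well on planar graphs \cite{Baker94}. The next statement shows that this is false for (\ref{opt:pp}).

\begin{proposition} \label{prop:planar}
Unless $\mathrm{P} = \mathrm{NP}$, for no sufficiently large fixed $\Delta$ is there a polynomial time $\frac{1}{5} \ln \ln \Delta$-approximation of (\ref{opt:pp}) on connected planar networks of maximum degree at most $\Delta$. This holds even if all conventional measurements are free and every bus has a PMU of unit cost.
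\end{proposition}
\begin{IEEEproof}
By \cite{CC08}, there is a constant $C$ such that, for all large $b$, minimum dominating set in graphs of degree at most $b$ is NP-hard to approximate within $\ln b - C \ln \ln b$. Let $F$ be such a graph, with vertex set $U$ and closed neighborhoods $N_F[\cdot]$. Components can be handled separately, so assume $F$ is connected. We build a planar network in which signals cross at the price of leaking into one another in one direction. Multiplicities make the leaks negligible.

\emph{Wires.} Let $t = b^2 + 1$. Color $U$ greedily with colors $1, \ldots, t$ so that vertices at distance one or two get different colors. Each $N_F[j]$ then contains at most one vertex of each color. Put $\mu_\ell = 5t(t+1)^{t-\ell}$. Since $\sum_{\ell' > \ell} \mu_{\ell'} = 5((t+1)^{t-\ell} - 1)$,
\begin{equation} \label{eqn:mu}
\max \Big\{ 5, \sum_{\ell' > \ell} \mu_{\ell'} \Big\} \le \frac{\mu_\ell}{t}, \qquad \ell = 1, \ldots, t.
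\end{equation}
A vertex of color $\ell$ \emph{owns} $\mu_\ell$ wires, which inherit its color. Number the wires $1, \ldots, W$ so that colors are nondecreasing and wires with the same owner are consecutive. Write $\alpha \prec \beta$ if $\alpha < \beta$ and the two wires have the same owner or different colors. This relation is transitive.

Each wire is a path, drawn from left to right from its own start bus. Initially the wires are stacked in numerical order. There is also one bus for each $j \in U$, called hub $j$. The wires are extended by two operations.
\begin{itemize}
\item A \emph{crossing} applies to wires $\alpha \prec \beta$ that are adjacent in the stack, with current ends $i_\alpha$ and $i_\beta$. Add a bus $v$ and new ends $i'_\alpha$ and $i'_\beta$. Add lines $\{i_\alpha,v\}$ and $\{v,i'_\alpha\}$ with measured flows, and lines $\{i_\beta,v\}$ and $\{v,i'_\beta\}$ without. The injection at $v$ is measured. The two wires exchange places in the stack.
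\item A \emph{tap} of a wire by hub $j$ adds a new end $i'$, called the tap bus. It is joined to the previous end by a line with measured flow. The line $\{i',j\}$ is also added, and its flow is measured only if this is the first tap by $j$.
\end{itemize}
There are no other conventional measurements.

\emph{Layout.} Process the hubs one at a time. For hub $j$, let $\Omega_j$ be the set of wires owned by members of $N_F[j]$. Within each color, the wires in $\Omega_j$ are consecutive. Call another wire of that color early or late according to whether it precedes or follows them. If the color does not occur in $\Omega_j$, call all its wires early. Rearrange the stack into the early wires, then $\Omega_j$, then the late wires, each group in numerical order. The order within every color is preserved. Hence this can be done by adjacent exchanges of wires of different colors, which are permitted crossings.

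Place hub $j$ in the gap just above the block $\Omega_j$. Any two wires in the block have the same owner or different colors. So each can be brought to the top of the block in turn, by crossings within the block, and tapped by $j$. No wire passes through the gap meanwhile, so the lines to $j$ can be drawn inside it. Finally, restore numerical order by making the same exchanges in reverse.

The network is planar and has $O(|U| W^2)$ buses, which is polynomial for fixed $b$. It is connected, since $F$ is connected and each wire owned by $u$ is joined to all hubs in $N_F[u]$. Hubs have degree less than $5(t+1)^t$, and all other buses have degree at most four.

\emph{States invisible to the conventional measurements.} Fix positive values of $d$, and let $\mathcal{N}$ be the space of states annihilated by all conventional rows. At a crossing the three equations are equivalent to
\[
\theta_v = \theta_{i'_\alpha} = \theta_{i_\alpha}, \qquad
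\theta_{i'_\beta} = \theta_{i_\alpha} - \frac{d_{\{i_\beta,v\}}}{d_{\{v,i'_\beta\}}} \big( \theta_{i_\beta} - \theta_{i_\alpha} \big).
\]
A tap bus has the same value as the previous end, and a hub has the same value as its first tap bus. Thus $\mathcal{N}$ is parametrized bijectively by the values $\xi_1, \ldots, \xi_W$ at the start buses. By induction over the operations and transitivity of $\prec$, the value at any bus that is at some time the end of wire $\beta$ has the form
\begin{equation} \label{eqn:tri}
\lambda_\beta \xi_\beta + \sum_{\alpha \prec \beta} \lambda_\alpha \xi_\alpha, \qquad \lambda_\beta \ne 0,
\end{equation}
with coefficients depending on the bus.

\emph{From dominating sets to placements.} Let $Y$ dominate $F$, and protect the PMUs at the hubs in $Y$ together with all conventional measurements. Every wire then has a tap bus whose phasor is protected. If a state in $\mathcal{N}$ vanishes at these buses, (\ref{eqn:tri}) gives $\xi_1 = 0, \xi_2 = 0, \ldots$ in turn. So the placement is feasible, with cost $|Y|$.

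\emph{From placements to dominating sets.} Let $Z$ be the set of PMUs in a feasible placement, and fix positive $d$ for which the rank is full. Let $Y$ be the set of hubs in $Z$, and let $U_\ell$ be the set of vertices of color $\ell$ not dominated by $Y$ in $F$. Let $\mathcal{N}_\ell \subseteq \mathcal{N}$ be the subspace in which $\xi$ vanishes outside the wires owned by $U_\ell$. Its dimension is $\mu_\ell |U_\ell|$.

Take $j \in Y$ and a wire $\beta \in \Omega_j$ of color at most $\ell$. Its owner is dominated by $j$, so it is not in $U_\ell$. Each $\alpha \prec \beta$ has the same owner or has color less than $\ell$. Hence (\ref{eqn:tri}) vanishes identically on $\mathcal{N}_\ell$. Since the value at $j$ repeats that of a tap bus, the PMU at $j$ imposes at most $\sum_{\ell' > \ell} \mu_{\ell'}$ independent conditions on $\mathcal{N}_\ell$. A PMU that is not at a hub imposes at most five. Together these conditions must force the zero state, so (\ref{eqn:mu}) gives
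\[
\mu_\ell |U_\ell| \le |Z| \, \mu_\ell / t .
\]
Therefore $Y \cup U_1 \cup \cdots \cup U_t$ is a dominating set of $F$ of size at most $2|Z|$, and it is computed from $Z$ in polynomial time.

A $\rho$-approximation for (\ref{opt:pp}) thus yields a $2\rho$-approximation for dominating set in $F$. Given $\Delta$, take the largest $b$ with $5(b^2+2)^{b^2+1} \le \Delta$. Then $\ln b = (\frac{1}{2} - o(1)) \ln \ln \Delta$. Hence $\frac{2}{5} \ln \ln \Delta \le \ln b - C \ln \ln b$ for large $\Delta$, which completes the proof.
\end{IEEEproof}

\section{Numerical example} \label{sec:example}
Take five buses, with a triangle on $1,2,3$ and further lines $\{3,4\}$ and $\{4,5\}$. The three triangle flows are free, and the flow on $\{3,4\}$ costs one. There is a free PMU at bus $5$ and no other measurement. The optimal cost is one, because only the flow on $\{3,4\}$ detects a common shift of $\theta_1, \theta_2, \theta_3$.

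Domination over all of $\mathcal{M}$ gives the wrong value zero, since the triangle flows can dominate buses $1,2,3$.

The linear relaxation of the MTZ model \cite[eq.~(16)]{Sou18} also has value zero, even with $z$ binary. In the notation of that paper, protect all free devices, set $f_{ij} = \frac{1}{2}$ on the six arcs of the triangle, and set $f_{40} = f_{50} = u_0 = 1$. Set the remaining variables to zero. Each bus then has outflow one, only enabled edges are used, and all MTZ inequalities $5 f_{ij} + 3 f_{ji} + u_i - u_j \le 4$ hold.

The greedy pass keeps two triangle flows and the flow on $\{3,4\}$. Adding (\ref{eqn:cover}) for $i = 1,2,3$ and using (\ref{eqn:cap}) forces $x_m = 1$ for all three. So the linear relaxation of (\ref{opt:dom}) already has the correct value one.

\section{Conclusion} \label{sec:conclusion}
Connectivity constraints are not needed for minimum cost perfect protection, even with line flows. Domination can overstate the rank only when the conventional measurements are dependent, and one greedy pass removes all dependence without affecting the optimum for any choice of PMUs. The resulting formulation is exact, has linear size, and matches the convex hull bound (\ref{eqn:phi}). The comparisons in this paper concern size and relaxation strength; solver running times were not measured. On planar networks the best approximation ratio lies between orders $\ln \ln \Delta$ and $\ln \Delta$ unless $\mathrm{P} = \mathrm{NP}$, and its exact order is left open. Contingency constraints with priced conventional measurements are also not covered.

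\end{document}
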